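# Recovery of Asymmetric Ising Couplings from Steady-State Snapshots at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of a kinetic Ising model with asymmetric couplings has no known closed form, and its pair correlations give only half as many equations as there are couplings. The non-equilibrium inverse Ising problem asks for the couplings given independent snapshots of this state, with no time order and no interventions. We solve it for zero-field networks with incoherent couplings of operator norm at most a small constant $\beta$. This class includes the asymmetric Sherrington–Kirchpatrick model at high temperature. For $p$ spins and $n\gtrsim\beta^{-6}p\log^2n$ snapshots, a polynomial-time estimator has mean squared Frobenius error $O(p^2/(\beta^4n))$. We prove that this rate is optimal in all of $p$, $n$ and $\beta$. Both proofs rest on a dimension-free Poincaré inequality for the steady state that does not use reversibility.

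## 1 Introduction

Take $p$ spins $x\in\{\pm1\}^p$ and a coupling matrix $J$ with zero diagonal. At rate one, spin $i$ is redrawn with mean
$$g_i(x)=\tanh H_i,\qquad H_i=\sum_jJ_{ij}x_j .$$
This Glauber dynamics has a unique stationary law $\pi$. We observe independent snapshots $X_1,\dots,X_n\sim\pi$ and wish to estimate $J$.

If $J$ is symmetric, then $\pi$ is a Boltzmann distribution and each row of $J$ can be found by convex regression [1]. Regression also applies when trajectories are observed [2, 3]. For snapshots of an asymmetric network, however, $g_i$ is not the conditional mean of $x_i$ given the other spins, and the likelihood is unknown even up to normalization. The review [4] discusses this problem in its outlook on non-equilibrium reconstruction.

The closest work is that of Dettmer, Nguyen and Berg [5]. They observed that higher correlations carry information on the antisymmetric part of $J$, and fitted the model to correlations of order up to three. Dettmer and Berg [6] proposed a likelihood based on propagating the empirical distribution, and report needing at least $10^8$ samples in their asymmetric Ising experiment. These methods are supported by mean-field expansions and simulations. To our knowledge, neither has a proved bound on its error in a large network. Moreover, all three-spin correlations vanish in zero field. This leaves two questions.

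- Can the couplings of a large, dense asymmetric network be recovered from snapshots in polynomial time?
- How many snapshots are needed, and how far is the best possible error from the usual parametric rate $p^2/n$?

We answer both at high temperature and zero field. The optimal error is $p^2/(\beta^4n)$, so the loss is a factor $\beta^{-4}$ and does not grow with the network.

The estimator comes from one relation. Let $J_i$ and $S_i$ be the $i$th rows of $J$ and $S=(J+J^\top)/2$. Let $T_i$ be the $i$th slice of the tensor of fourth cumulants of distinct spins. Then
$$T_i(u,u,\cdot)\approx-\tfrac12(J_i\cdot u)^2J_i\qquad\text{for unit vectors }u\perp S_i .$$
Since $S_i$ can be read from pair correlations, this gives an initial estimate. We remove its bias by adjusting a candidate $J'$ until its dynamics, started at the data, leaves the fourth cumulants unchanged. That step is a variant of contrastive divergence [7]. The use of non-Gaussianity to orient dependence is familiar from causal discovery [8].

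Section 2 gives the assumptions, the algorithm and the two theorems. Sections 3 and 4 control variances and cumulants under $\pi$. Sections 5 and 6 analyze the algorithm, and Section 7 proves the lower bound. Section 8 treats random couplings. Two technical lemmas are proved in the Appendix.

## 2 Main Result

We write $A_i$ and $A_{\cdot i}$ for the $i$th row and column of a matrix, both viewed as column vectors. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^q(\pi)$ norm is $\|\cdot\|_q$. For a matrix or tensor, $\|\cdot\|$ is the maximum of its multilinear form over unit vectors. We make three assumptions.

**(A1)** $\|J\|\le\beta$.

**(A2)** The entries of $J$ are at most $\epsilon\beta$ in absolute value. The off-diagonal entries of $JJ^\top$, $J^\top J$ and $J^2$ are at most $\epsilon\beta^2$ in absolute value.

**(A3)** $|aJ_i+bJ_{\cdot i}|\ge\lambda\beta\sqrt{a^2+b^2}$ for all $i$ and all real $a,b$.

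(A1) allows the rows of $J$ to have $\ell_1$ norm of order $\sqrt p$, far outside Dobrushin's regime. (A3) says that the incoming weights of a spin are not proportional to its outgoing weights. Some condition like (A2) is needed: the directed ring $J_{i,i-1}=\beta$ satisfies (A1) and (A3), but it has the same steady state as its transpose, namely a Boltzmann distribution on the ring [9].

The law $\pi$ is invariant under $x\mapsto-x$. The joint cumulant of four odd functions is therefore
$$\kappa(f_1,f_2,f_3,f_4)=\mathbb E f_1f_2f_3f_4-\mathbb Ef_1f_2\,\mathbb Ef_3f_4-\mathbb Ef_1f_3\,\mathbb Ef_2f_4-\mathbb Ef_1f_4\,\mathbb Ef_2f_3 .$$
For independent $X,X'\sim\pi$, expanding the product gives a form of Good's identity [10]:
$$\mathbb E\prod_{r=1}^4\big(f_r(X)+\mathrm if_r(X')\big)=2\kappa(f_1,f_2,f_3,f_4).\tag{1}$$
For a matrix or tensor $V$, let $V^\circ$ be $V$ with all entries having a repeated index set to zero. Define
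$$T=\big(\kappa(x_i,x_j,x_k,x_l)\big)^\circ,\qquad \mathrm{Sym}(V)=\big(V_{ijkl}+V_{jikl}+V_{kijl}+V_{lijk}\big)^\circ .$$

**Algorithm.** Split the sample into four equal parts, one for each step, and each part into pairs $(X,X')$. Put $\zeta=X+\mathrm iX'$. Within a part, let $\hat T$ be the average of $\frac12\mathrm{Re}(\zeta^{\otimes4})^\circ$.

1. Average $XX^\top-I$. Let $s_i$ be row $i$ of the result, scaled to unit length.
2. Let $u_i$ be a top left singular vector, of unit length, of $(I-s_is_i^\top)\hat T_i(s_i,\cdot,\cdot)$.
3. Put $y_i=-2\hat T_i(u_i,u_i,\cdot)$ and let $\tau_i$ be the real cube root of $y_i\cdot u_i$. Set
$$\tilde J_i=\frac{y_i}{\tau_i^2},\qquad P_i=\frac1{\tau_i^2}\Big(I-\frac{2}{3\tau_i}\tilde J_iu_i^\top\Big).$$
Let $\Theta$ be the convex set of zero-diagonal matrices $J'$ with $\|J'\|\le\beta$ and $\max_i|J_i'-\tilde J_i|\le\sqrt\epsilon\beta$.
4. For a candidate $J'$ and a pair $(X,X')$, put
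$$\gamma=\tanh(J'X)+\mathrm i\tanh(J'X')-\zeta,\qquad R=\tfrac12\mathrm{Re}\,\mathrm{Sym}(\gamma\otimes\zeta^{\otimes3}).$$
Let $\Psi(J')$ have rows $-\frac12P_iR_i(u_i,u_i,\cdot)$. Starting anywhere in $\Theta$ and using a fresh pair each time, iterate
$$J^{(t+1)}=\Pi_\Theta\big(J^{(t)}-\eta_t\Psi(J^{(t)})\big),\qquad\eta_t=2/(t+2),\quad t\ge0.$$
Here $\Pi_\Theta$ is the Frobenius projection. Return the last iterate as $\hat J$.

If a step is undefined or $\Theta$ is empty, return $0$. The projection is a semidefinite program. As usual we ignore rounding, so the running time is polynomial in $n$ and $p$.

**Theorem 2.1.** *For every $\lambda\in(0,1]$ there are $\epsilon\in(0,1/10]$ and $C<\infty$, depending only on $\lambda$, with the following property. Assume (A1)–(A3) with $\beta\le\epsilon$. If $n\ge3$ and $n\ge\epsilon^{-2}\beta^{-6}p\log^2n$, then*
$$\mathbb E\|\hat J-J\|_F^2\le\frac{Cp^2}{\beta^4n}.$$

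**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $p\ge2$, $\beta\le1/10$ and $0<\varrho\le\beta/2$. Let $J_*$ have zero diagonal and $\|J_*\|\le\beta/2$. Every estimator based on $n$ snapshots satisfies*
$$\sup_{\|J-J_*\|\le\varrho}\mathbb E\|\hat J-J\|_F^2\ge c\min\Big(\frac{p^2}{\beta^4n},\ p\varrho^2\Big),$$
*where the supremum is over matrices with zero diagonal.*

For $\lambda\le1/10$ and large $p$, the class in Theorem 2.1 contains such a ball with $\varrho=\epsilon\beta/10$ (Section 8). The rate is thus minimax optimal. Since $\|J\|_F^2\asymp p\beta^2$, a small relative error requires order $p/\beta^6$ snapshots, and the algorithm achieves this up to the factor $\log^2n$. The theorems do not cover external fields or low temperatures.

Below, $C$, $c$ and the constants in $O(\cdot)$ may depend on $\lambda$, but never on $\epsilon,\beta,p,n$. In Sections 3, 4 and 7 they are absolute.

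## 3 Variance Bounds under $\pi$

This section uses only (A1), with $\beta\le1/10$. Let $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. The generator is $Lf=\sum_i(g_i-x_i)\partial_if$, and stationarity means $\mathbb E\,Lf=0$. The product rule and Taylor's formula read
$$\partial_i(fh)=f\partial_ih+h\partial_if-2x_i\,\partial_if\,\partial_ih,\tag{2}$$
$$\partial_j\varphi(H_i)=J_{ij}\varphi'(H_i)-x_jJ_{ij}^2\varphi''(\xi_{ij}),\qquad|\xi_{ij}-H_i|\le2\beta.\tag{3}$$
A matrix whose entries are bounded in absolute value by $J_{ij}^2$ has norm at most $\beta^2$, by the Schur test.

Put $w_i=1-x_ig_i$ and $r_i=\mathbb E[x_i\mid x_{-i}]$. By (2) and $\mathbb EL(f^2)=0$,
$$\mathcal E(f):=-\mathbb E[fLf]=\sum_i\mathbb E\,w_i(\partial_if)^2 .$$
We compare this form with
$$\mathcal D(f):=\sum_i\mathbb E\,\mathrm{Var}(f\mid x_{-i})=\sum_i\mathbb E(1-r_i^2)(\partial_if)^2 .$$
Since $\mathbb E[w_i\mid x_{-i}]\ge1-|r_i|$, we have $\mathcal D\le2\mathcal E$.

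For symmetric $J$, an inequality like the next one is proved in [11] from the Boltzmann form of $\pi$. We instead differentiate $\mathcal D$ along the non-reversible semigroup, in the manner of Bakry and Émery [12].

**Lemma 3.1.** *For all $f$, $\mathrm{Var}f\le2\mathcal D(f)$. In particular, $\mathrm{Var}f\le2\mathbb E|\nabla f|^2$ and $\mathrm{Var}f\le4\mathcal E(f)$.*

*Proof.* Let $G_{ij}=\partial_jg_i$ and $\tilde G_{ij}=G_{ij}/\sqrt{w_i}$. We have $|\tanh''\xi_{ij}|\le2e^{4\beta}\operatorname{sech}^2H_i$ and $\operatorname{sech}^2H_i\le\sqrt{2w_i}$. So (3) gives, at every $x$,
$$\|\tilde G\|\le\sqrt2(\beta+2e^{4\beta}\beta^2)\le2\beta .$$

Write $f=h_j+e_j$ with $h_j=\mathbb E[f\mid x_{-j}]$. Then $e_j$ is orthogonal to all functions of $x_{-j}$. Since $g_i-x_jG_{ij}$ does not depend on $x_j$,
$$\mathbb E[e_jLh_j]=\mathbb E\Big[x_je_j\sum_{i\ne j}G_{ij}(\partial_if-\partial_ie_j)\Big].$$
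Also,
$$\mathbb E[e_jLe_j]=-\mathbb E\,w_j(\partial_jf)^2-\sum_{i\ne j}\mathbb E\,w_i(\partial_ie_j)^2 .$$
Add these identities and use $-w_iz^2-x_je_jG_{ij}z\le e_j^2\tilde G_{ij}^2/4$ with $z=\partial_ie_j$. Summing over $j$ gives
$$\sum_j\mathbb E[e_jLf]\le-\mathcal E(f)+\beta^2\mathcal D(f)+2\beta\sqrt{\mathcal D(f)\mathcal E(f)}\le-\tfrac12\mathcal E(f).$$

Each map $f\mapsto e_j$ is an orthogonal projection. Hence $f_t=e^{tL}f$ satisfies $\frac{d}{dt}\mathcal D(f_t)\le-\mathcal E(f_t)$. On the other hand, $\frac d{dt}\mathrm{Var}f_t=-2\mathcal E(f_t)$, and $f_t$ tends to a constant. Therefore $\mathrm{Var}f=2\int_0^\infty\mathcal E(f_t)\,dt\le2\mathcal D(f)$. ∎

Repeated use of Lemma 3.1 bounds polynomials, as in [13]. Let $Q_M=x^\top Mx-\mathbb Ex^\top Mx$. For an odd map $F$ into $\mathbb R^p$, and a 3-tensor $Y$ whose slices $Y_i$ are symmetric with zero diagonal, put
$$\Phi_Y[F]=\sum_i\big(F_iQ_{Y_i}-2\,\mathbb E[F_ix]^\top Y_ix\big).$$
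For every odd $f$ we then have
$$\mathbb E\big[f\,\Phi_Y[F]\big]=\sum_{i,k,l}Y_{ikl}\,\kappa(f,F_i,x_k,x_l).\tag{4}$$
Write $\nu(t)=\tanh t-t$ and $N=\mathbb Exx^\top-I$. The next lemma is proved in the Appendix.

**Lemma 3.2.**

*(a) For $q=2,4,8,\dots$ we have $\|f-\mathbb Ef\|_q\le C_q\|\,|\nabla f|\,\|_q$. Consequently $\|u\cdot x\|_q\le C_q|u|$ and $\|Q_M\|_q\le C_q\|M\|_F$. For unit $u$, $\mathbb P(|u\cdot x|>t)\le Ce^{-ct}$.*

*(b) Let $(\varphi,m)$ be one of $(\tanh,1)$, $(\nu,3)$, $(t^3,3)$, $(\nu+t^3/3,5)$, and let $F_i=\varphi(H_i)$. Then*
$$\|u\cdot F\|_2+\|\,|\nabla(u\cdot F)|\,\|_2\le C\beta^m|u|,$$
$$\mathrm{Var}(F^\top Mx)^{1/2}\le C\beta^m\|M\|_F,\qquad\|\Phi_Y[F]\|_2\le C\beta^m\|Y\|_F .$$

*(c) $\|N-S\|\le C\beta^2$.*

## 4 Fourth Cumulants under $\pi$

We now compute $T$ to leading order. Throughout Sections 4–6, $\beta\le\epsilon$ and $\epsilon$ is sufficiently small.

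For odd $f$, let $\mathcal K(f)$ be the 3-tensor $(\kappa(f,x_j,x_k,x_l))^\circ$. For an odd map $F$, let $\mathcal K(F)$ be the 4-tensor with slices $\mathcal K(F_i)$. The identities $\mathbb EL(x_ix_j)=0$ and $\mathbb EL(x_ix_jx_kx_l)=0$, for distinct indices, give
$$\mathrm{Sym}\,\mathcal K(g-x)=0,\qquad\text{that is,}\qquad4T=\mathrm{Sym}\,\mathcal K(g).\tag{5}$$

For matrices $A,B,D$, define the star tensors
$$[A,B,D]_{ijkl}=A_{ij}B_{ik}D_{il},\qquad\{D,A\}=[D,A,A]+[A,D,A]+[A,A,D].$$
We call $i$ the centre and $j,k,l$ the leaves. Since $x_j^2=1$, we have $\kappa(x_j,x_j,x_k,x_l)=-2N_{jk}N_{jl}$ for distinct $j,k,l$. For such indices it follows that
$$\mathcal K(v\cdot x)_{jkl}=\sum_av_aT_{ajkl}-2\big(v_jN_{jk}N_{jl}+v_kN_{kj}N_{kl}+v_lN_{lj}N_{lk}\big).\tag{6}$$
Put $(MT)_{ijkl}=\sum_aM_{ia}T_{ajkl}$. Grouping terms by their centre gives
$$\mathrm{Sym}\,\mathcal K(Mx)=\mathrm{Sym}\big(MT-2\{M^\top,N\}\big).\tag{7}$$

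A 4-tensor has four unfoldings into a $p\times p^3$ matrix. Let $\|\cdot\|_\flat$ be the largest of their operator norms. Each of these four norms dominates $\|\cdot\|$. We have
$$\|MT\|_\flat\le\|M\|\|T\|_\flat,\qquad\|[A,B,D]\|_\flat\le\|A\|\|B\|\|D\|,$$
the second because $\|[I,I,I]\|_\flat=1$.

The maps $V\mapsto V^\circ$ and $\mathrm{Sym}$ are bounded by absolute constants in each of $\|\cdot\|$, $\|\cdot\|_\flat$ and $\|\cdot\|_F$. Indeed, $1_{j=k}=\mathbb E\,\omega_j\omega_k$ for independent random signs $\omega_j$, and multiplying a tensor by signs along one index preserves these norms.

The following estimates are proved in the Appendix.

**Lemma 4.1.**

*(a) $\|\mathcal K(f)\|_F\le C\|f\|_2$ for odd $f$.*

*(b) $\|T\|_\flat\le C\beta^3$.*

*(c) If $f=Z(x,x,x)$ for a symmetric 3-tensor $Z$, then*
$$\|\mathcal K(f)-6Z^\circ\|_F\le C\beta\big(\|Z\|_F+\|\,|\nabla f|\,\|_2\big).$$

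They imply that each slice of $T$ is governed by the weights into and out of one spin.

**Lemma 4.2.** *Assume (A1) and (A2), and let $W=[J,J,J]+\{J^\top,S\}$. Then $\|T_i+\frac12W_i\|\le C\epsilon\beta^3$ for every $i$. Moreover,*
$$W_i(v,\cdot,\cdot)=(J_i\cdot v)\big(J_iJ_i^\top-S_iS_i^\top\big)\qquad\text{for }v\perp S_i.\tag{8}$$

*Proof.* For unit $u$, Lemma 3.2(b) shows that $u\cdot\nu(H)$ is within $C\beta^5$ of $-\frac13\sum_iu_iH_i^3$ in $L^2$. Apply Lemma 4.1(a) and (c) with $Z=\sum_iu_iJ_i^{\otimes3}$, for which $\|Z\|_F\le\beta^3$. This gives
$$\|\mathcal K(u\cdot\nu(H))+2Z^\circ\|_F\le C\beta^4 .$$
Now put $g=Jx+\nu(H)$ in (5). By (7), Lemma 4.1(b) and Lemma 3.2(c),
$$\|4T+2\,\mathrm{Sym}(W)\|\le C\beta^4 .$$

Consider slice $i$ of $\mathrm{Sym}(W)$. The stars centred at $i$ contribute $W_i^\circ$, and (A2) gives $\|W_i^\circ-W_i\|_F\le C\epsilon\beta^3$. Before repeated indices are removed, every other contribution is a permutation of a tensor $(A_{ji}B_{jk}D_{jl})_{jkl}$ with $A,B,D\in\{J,J^\top,S\}$. On unit vectors $v,v',v''$ its value is at most
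$$\max_j|A_{ji}|\sum_j|(Bv')_j||(Dv'')_j|\le\epsilon\beta^3 .$$
This proves the first claim. Formula (8) follows from the definition of $W$, since $v\perp S_i$ means $J_{\cdot i}\cdot v=-J_i\cdot v$. ∎

## 5 Accuracy of the Initial Estimate

By (8), the matrix in Step 2 is close to a matrix of rank one. This makes Steps 1–3 accurate for all rows at once.

**Lemma 5.1.** *Under the hypotheses of Theorem 2.1, with probability at least $1-1/n$, the following hold for all $i$ and all $j\ne i$:*
$$|\tilde J_i-J_i|\le C\epsilon\beta,\qquad\|P_i\|\le C\beta^{-2},\qquad\max_k|u_{ik}|\le C\epsilon,$$
$$|S_i\cdot u_i|+|S_j\cdot u_i|+|J_j\cdot u_i|\le C\epsilon\beta .$$

*Proof.* By (A3), $|S_i|\ge c\beta$. Let $s_i^*=S_i/|S_i|$. Hoeffding's inequality for each entry, together with Lemma 3.2(c), gives $|s_i-s_i^*|\le C\epsilon$ for all $i$, except with probability $n^{-2}$.

For the sampling errors in Steps 2 and 3 we use an elementary bound. Let $u,v$ be unit vectors, and let $\gamma,\zeta$ have bounded entries. Let $\sum'$ run over $k\ne l$, with two specified index values omitted. Then
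$$\Big|\sum\nolimits'u_kv_l\gamma_k\zeta_l\Big|\le C(1+|u\cdot\gamma|)(1+|v\cdot\zeta|).\tag{9}$$
This holds because omitting two indices changes each linear form by $O(1)$, and the terms with $k=l$ sum to $O(1)$.

Condition on the earlier steps. Let $Z$ be one summand of $\hat T_i(s_i,\cdot,\cdot)$, and $z$ one summand of $\hat T_i(u_i,u_i,\cdot)$. Both are unbiased by (1). By (9) and Lemma 3.2(a),
$$\|\mathbb EZ^2\|=\sup_{|v|=1}\mathbb E|Zv|^2\le Cp,\qquad\|Z\|\le Cp(1+|s_i\cdot\zeta|),$$
$$\mathbb E|z|^2\le Cp,\qquad|z|\le C\sqrt p\,(1+|u_i\cdot\zeta|)^2 .$$
Replace a summand by zero when its linear form $s_i\cdot\zeta$ or $u_i\cdot\zeta$ exceeds $C\log n$ in modulus. By the exponential tail bound, no summand changes except with probability $n^{-2}$, and the means move by at most $1/n$.

We apply the matrix Bernstein inequality [14]. It states that the average of $m$ i.i.d. centred matrices, with dimensions at most $p$, norm at most $B$, and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$, has norm at most $C(\sqrt{vt/m}+Bt/m)$ with probability at least $1-2pe^{-t}$. With $t=5\log n$, all the sampling errors are at most
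$$C\Big(\sqrt{\frac{p\log n}n}+\frac{p\log^2n}n+\frac{\sqrt p\log^3n}n\Big)\le C\epsilon\beta^3 .$$
The total failure probability is at most $1/n$.

Let $J_i^\perp$ be the component of $J_i$ orthogonal to $S_i$. By Lemma 4.2, the matrix in Step 2 is within $C\epsilon\beta^3$ of
$$-\tfrac12J_i^\perp\big((J_i\cdot s_i^*)J_i-|S_i|S_i\big)^\top .$$
By (A3), the two vectors here have lengths at least $c\beta$ and $c\beta^2$. So $u_i$ is within $C\epsilon$ of $u_i^*=\pm J_i^\perp/|J_i^\perp|$, for a suitable sign. The vector $u_i^*$ is orthogonal to $S_i$. It is also a combination of $J_i$ and $J_{\cdot i}$ with coefficients $O(1/\beta)$. Now (A2) gives all the claims about $u_i$.

Finally let $\tau_i^*=J_i\cdot u_i^*$, so that $|\tau_i^*|\ge c\beta$. Lemma 4.2 gives $|y_i-(\tau_i^*)^2J_i|\le C\epsilon\beta^3$. Hence $|\tau_i-\tau_i^*|\le C\epsilon\beta$, and the claims about $\tilde J_i$ and $P_i$ follow. ∎

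## 6 Convergence of the Iteration to True Couplings

Condition on Steps 1–3, and assume the conclusions of Lemma 5.1. Then $J\in\Theta$ for small $\epsilon$. By (5), the mean update vanishes exactly at $J$. The approximation errors of Section 4 therefore enter only in proportion to $J'-J$, and leave no residual bias.

**Lemma 6.1.** *For $J'\in\Theta$ and $\Delta=J'-J$,*
$$\|\mathbb E\Psi(J')-\Delta\|_F\le C\sqrt\epsilon\,\|\Delta\|_F,\qquad\mathbb E\|\Psi(J')\|_F^2\le Cp^2\beta^{-4}.$$

*Proof.* Let $g'=\tanh(J'x)$. By (1) and (5), $\mathbb ER=\mathrm{Sym}\,\mathcal K(g'-g)$. Write $d_i=\Delta_i\cdot x$ and $h_i=|H_i|+|d_i|$. Since $\tanh'=1-\tanh^2$,
$$|g_i'-g_i-d_i+d_iH_i^2|\le C|d_i|\big(|d_i|h_i+h_i^4\big).$$
As $|\Delta_i|\le2\sqrt\epsilon\beta$, the right side has $L^2$ norm at most $C\sqrt\epsilon\beta^2|\Delta_i|$.

Apply Lemma 4.1(a) to this remainder and Lemma 4.1(c) to $d_iH_i^2$. For the linear term use (7), Lemma 4.1(b) and Lemma 3.2(c). We obtain
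$$\|\mathbb ER+2\,\mathrm{Sym}(V)\|_F\le C\sqrt\epsilon\beta^2\|\Delta\|_F,\qquad V=\{\Delta,J\}+\{\Delta^\top,S\}.\tag{10}$$

The contraction that maps $R$ to the matrix with rows $R_i(u_i,u_i,\cdot)$ does not increase the Frobenius norm. It remains to apply it to $\mathrm{Sym}(V)$. This tensor is a sum of 24 index permutations of $[D,A,A]^\circ$, where $(D,A)$ is $(\Delta,J)$ or $(\Delta^\top,S)$. By (A2) and the zero diagonals, restoring the entries with repeated indices costs at most $C\epsilon\beta^2\|\Delta\|_F$ in Frobenius norm. We restore them.

The stars centred at $i$ contribute to row $i$ the vector
$$V_i(u_i,u_i,\cdot)=(J_i\cdot u_i)^2\Delta_i+2(J_i\cdot u_i)(\Delta_i\cdot u_i)J_i+O(\epsilon\beta^2|\Delta_{\cdot i}|).$$
The error term arises because every term of $\{\Delta^\top,S\}$ contains the factor $S_i\cdot u_i$. Since $\tilde J_i\cdot u_i=\tau_i$, we have $P_i^{-1}=\tau_i^2I+2\tau_i\tilde J_iu_i^\top$. Thus
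$$\big|V_i(u_i,u_i,\cdot)-P_i^{-1}\Delta_i\big|\le C\epsilon\beta^2\big(|\Delta_i|+|\Delta_{\cdot i}|\big).\tag{11}$$

In all other contributions $i$ is a leaf. Put $B_{ki}=A_k\cdot u_i$, so that $|B_{ki}|\le C\epsilon\beta$ for $k\ne i$. There are five possible forms for the $(i,j)$ entry.

| Role of $i$ | Role of $j$ | Entry | Bound on the squared norm of row $i$ |
|---|---|---|---|
| $D$-leaf | centre | $D_{ji}B_{ji}^2$ | $C\epsilon^2\beta^4\lvert D_{\cdot i}\rvert^2$ |
| $D$-leaf | $A$-leaf | $\sum_ku_{ik}D_{ki}B_{ki}A_{kj}$ | $C\epsilon^2\beta^4\lvert D_{\cdot i}\rvert^2$ |
| $A$-leaf | centre | $A_{ji}B_{ji}(D_j\cdot u_i)$ | $C\epsilon^2\beta^2\sum_kA_{ki}^2\lvert D_k\rvert^2$ |
| $A$-leaf | $A$-leaf | $\sum_ku_{ik}A_{ki}(D_k\cdot u_i)A_{kj}$ | $C\epsilon^2\beta^2\sum_kA_{ki}^2\lvert D_k\rvert^2$ |
| $A$-leaf | $D$-leaf | $\sum_ku_{ik}A_{ki}B_{ki}D_{kj}$ | $C\epsilon^2\beta^2\sum_kA_{ki}^2\lvert D_k\rvert^2$ |

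The value $B_{ii}$ never contributes, because $A_{ii}=D_{ii}=0$. The second and fourth bounds use $\|A\|\le\beta$ and $|u_{ik}|\le C\epsilon$. The fifth uses the Cauchy–Schwarz inequality and $|u_i|=1$.

Since $\sum_iA_{ki}^2\le\beta^2$, each bound sums over $i$ to at most $C\epsilon^2\beta^4\|\Delta\|_F^2$. Together with (10), (11) and $\|P_i\|\le C\beta^{-2}$, this proves the first claim.

By (9), each entry of $R_i(u_i,u_i,\cdot)$ is at most $C(1+|u_i\cdot\zeta|+|u_i\cdot\gamma|)^2$ in absolute value. Formula (3) applied to $J'$ gives $|\nabla(u_i\cdot g')|\le C$. So both linear forms have bounded fourth moments, by Lemma 3.2(a). The second claim follows. ∎

We finish with the standard quadratic drift argument of stochastic approximation, used for contrastive divergence in [15].

*Proof of Theorem 2.1.* Choose $\epsilon$ so that the preceding lemmas apply and $C\sqrt\epsilon\le1/2$ in Lemma 6.1. Let $a_t=\mathbb E\|J^{(t)}-J\|_F^2$ and $b=Cp^2\beta^{-4}$. Projection onto $\Theta$ does not increase the distance to $J$, so
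$$a_{t+1}\le(1-\eta_t)a_t+\eta_t^2b .$$
Since $\eta_0=1$, induction gives $a_t\le4b/(t+1)$ for $t\ge1$. There are $\lfloor n/8\rfloor$ iterations, which gives the required bound on the event of Lemma 5.1. The complement has probability at most $1/n$, and $\|\hat J-J\|_F^2\le4p\beta^2$ always. ∎

## 7 Lower Bound through Fisher Information

We exhibit $p(p-1)/2$ directions in which a snapshot carries information $O(\beta^4)$ on average. The first step shows that the conditional means $r_i$ see only the symmetric part of $J$, to leading order.

**Lemma 7.1.** *If $\|J\|\le\beta\le1/10$, then $\mathbb E|r-Sx|^2+\sum_i\mathbb Er_i^4\le C\beta^4p$.*

*Proof.* Let $\ell_i=\partial_i\log\pi=\operatorname{artanh}r_i$. The identity $\mathbb EL\log\pi=0$ reads $\mathbb E[(g-r)\cdot\ell]=0$. Hence
$$\mathbb E[r\cdot(r-g)]=\sum_i\mathbb E(\ell_i-r_i)(g_i-r_i).$$
The product $(\ell_i-r_i)(g_i-r_i)$ is positive only when $r_i$ lies between $0$ and $g_i$. In that case it is at most $|H_i-g_i||g_i|\le H_i^4/3$. Therefore
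$$\mathbb E|r|^2\le\mathbb E[r\cdot g]+C\beta^4p,$$
and in particular $\mathbb E|r|^2\le C\beta^2p$.

Let $\mu=\mathbb Ex^\top Sx$. Because the diagonals vanish, $\mathbb E[r\cdot Jx]=\mathbb E[r\cdot Sx]=\mu$. Also $\mathbb E|g-Jx|^2\le C\beta^6p$. It follows that $\mathbb E|r|^2\le\mu+C\beta^4p$.

With $K=J-S$, the identity $\mathbb EL(x^\top Sx)=0$ gives
$$\mu=\mathbb E[g\cdot Sx]=\mathbb E|Sx|^2+\operatorname{tr}\big(K^\top S(I+N)\big)+O(\beta^4p).$$
The trace is $O(\beta^4p)$, by Lemma 3.2(c) and $\operatorname{tr}(K^\top S)=\operatorname{tr}(K^\top S^2)=0$. Thus
$$\mathbb E|r-Sx|^2=\mathbb E|r|^2-2\mu+\mathbb E|Sx|^2\le C\beta^4p .$$
Finally, $|r_i|\le1$ implies $r_i^4\le16(Sx)_i^4+4(r_i-(Sx)_i)^2$. ∎

Let $S_*$ be the symmetric part of $J_*$. On the space of antisymmetric matrices $A$, with the Frobenius inner product, define
$$\Delta(A)=A+(S_*A)^\circ,\qquad J(A)=J_*+\Delta(A).$$
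Then $\|\Delta(A)\|\le2\|A\|$ and $\frac12\|A\|_F\le\|\Delta(A)\|_F\le2\|A\|_F$.

**Lemma 7.2.** *If $\|A_0\|\le\beta/4$, the Fisher information of one snapshot about $A$ satisfies $\operatorname{tr}\mathcal I(A_0)\le C\beta^4p^2$.*

*Proof.* Work at $J=J(A_0)$, where $\|J\|\le\beta$ and $\|S-S_*\|\le\beta^2$. For a direction $A$, let $\sigma$ be the score and let $y=\Delta(A)x$. The derivative of $g_i$ is $\dot g_i=(1-g_i^2)y_i$.

Solve $-Lf=\sigma$ with $\mathbb Ef=0$. Since $\mathcal E(f)=\mathbb Ef\sigma$, Lemma 3.1 gives $\mathcal E(f)\le4\|\sigma\|_2^2$ and $\|f\|_2\le4\|\sigma\|_2$. Differentiating $\mathbb ELf=0$ with $f$ held fixed gives
$$\|\sigma\|_2^2=\mathbb E[\dot g\cdot\nabla f]=\mathbb E[f\xi]+\sum_i\mathbb E\,r_i^2\dot g_i\,\partial_if,\qquad\xi=\dot g\cdot(x-r).$$
The second equality uses $\mathrm{Cov}(x_i,f\mid x_{-i})=(1-r_i^2)\partial_if$ and the fact that $\dot g_i$ does not depend on $x_i$. Since $\dot g_i^2/w_i\le2y_i^2$, the Cauchy–Schwarz inequality yields
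$$\|\sigma\|_2^2\le C\,\mathrm{Var}\,\xi+C\sum_i\mathbb E\,r_i^4y_i^2.\tag{12}$$

Put $z_i=(S_*x)_i-r_i-g_i^2(x_i-r_i)$. Then $\xi=y\cdot(x-S_*x)+y\cdot z$, and $\mathbb E|z|^2\le C\beta^4p$ by Lemma 7.1. Using $x^\top Ax=0$,
$$\xi=-\operatorname{tr}(S_*A)-(S_*x)\cdot(S_*A)^\circ x+y\cdot z .$$
The first term does not depend on $x$. For fixed $x$, the other two are linear functionals of $A$, with norms at most $\beta^2p$ and $2\sqrt p\,|z|$. Likewise, each $y_i$ is a linear functional of $A$ with norm at most $2\sqrt p$.

Summing (12) over an orthonormal basis of directions gives
$$\operatorname{tr}\mathcal I(A_0)\le C\Big(\beta^4p^2+p\,\mathbb E|z|^2+p\sum_i\mathbb Er_i^4\Big)\le C\beta^4p^2.\qquad∎$$

*Proof of Theorem 2.2.* We use the van Trees inequality [16]. For a smooth $d$-dimensional model and a compactly supported prior density $q$ with Lipschitz square root, it states that
$$\mathbb E\|\hat A-A\|_F^2\ge\frac{d^2}{n\,\mathbb E\operatorname{tr}\mathcal I(A)+4\int|\nabla\sqrt q|^2}.$$
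Here $d=p(p-1)/2$. Let $\phi$ be the centred isotropic Gaussian density with coordinate variance $v=c_0\varrho^2/p$. Put $\chi(A)=(1-2\|A\|/\varrho)_+$ and take $q\propto\phi\chi^2$.

Under $\phi$ we have $\mathbb E\|A\|\le C\sqrt{pv}$, so $\int\phi\chi^2\ge1/4$ for small $c_0$. Since $\chi$ is $(2/\varrho)$-Lipschitz,
$$\int|\nabla\sqrt q|^2\le C(d/v+\varrho^{-2})\le Cp^3/\varrho^2 .$$
On the support of $q$ we have $\|J(A)-J_*\|\le\varrho$, and Lemma 7.2 applies. The Bayes risk for $A$ is therefore at least $cp^4/(n\beta^4p^2+p^3/\varrho^2)$.

Given any $\hat J$, project it orthogonally onto the affine space $\{J(A)\}$. This produces an estimator $\hat A$ with $\|\hat A-A\|_F\le2\|\hat J-J(A)\|_F$, and the theorem follows. ∎

## 8 Example: Asymmetric Sherrington–Kirkpatrick Model

Let $J_{ij}=\theta\,\omega_{ij}/\sqrt p$ for $i\ne j$. The pairs $(\omega_{ij},\omega_{ji})$, $i<j$, are independent, and each is a pair of jointly Gaussian standard variables with correlation $\rho\in(-1,1)$. The case $\rho=0$ is the fully asymmetric model.

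The symmetric and antisymmetric parts of $J$ have norms $(2+o(1))\theta\sqrt{(1\pm\rho)/2}$ with probability tending to one. So (A1) holds with $\beta=3\theta$. Bernstein's inequality and a union bound give the following, uniformly in the indices and with probability tending to one.

- The entries of $J$ are $O(\theta\sqrt{\log p/p})$.
- The off-diagonal entries of $JJ^\top$, $J^\top J$ and $J^2$ are $O(\theta^2\sqrt{\log p/p})$.
- The Gram matrix of $J_i$ and $J_{\cdot i}$ has eigenvalues $\theta^2(1\pm\rho+o(1))$.

Hence (A2) holds for any fixed $\epsilon$, and (A3) holds with $\lambda=\sqrt{1-|\rho|}/4$. Theorem 2.1 applies whenever $\theta$ is below a constant depending only on $\rho$. For such $J$, once $n\ge C\theta^{-6}p\log^2n$,
$$\frac{\mathbb E\|\hat J-J\|_F^2}{\|J\|_F^2}\le\frac{Cp}{\theta^6n}.$$

For optimality, take $J_*$ to be a typical draw with $\rho=0$ and $\theta=\beta/6$, with $p$ large. Then $\|J_*\|\le\beta/2$. Every zero-diagonal matrix within $\epsilon\beta/10$ of $J_*$ in operator norm satisfies (A1)–(A3), for any $\lambda\le1/10$. Theorem 2.2 applied to this ball matches Theorem 2.1 up to a constant factor.

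## References

[1] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[2] M. Mézard, J. Sakellariou. Exact mean field inference in asymmetric kinetic Ising systems. arXiv:1103.3433.

[3] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2018.

[4] H. C. Nguyen, R. Zecchina, J. Berg. Inverse statistical problems: from the inverse Ising problem to data science. arXiv:1702.01522.

[5] S. L. Dettmer, H. C. Nguyen, J. Berg. Network inference in the non-equilibrium steady state. arXiv:1607.07715.

[6] S. L. Dettmer, J. Berg. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114.

[7] G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

[8] S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

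[9] C. Godrèche, A. J. Bray. Nonequilibrium stationary states and phase transitions in directed Ising models. *J. Stat. Mech.*, 2009.

[10] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.

[11] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.

[12] D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[13] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[15] B. Jiang, T.-Y. Wu, W. H. Wong. Convergence of contrastive divergence with annealed learning rate in exponential family. arXiv:1605.06220.

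[16] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## Appendix

### Proof of Lemma 3.2

(a) The case $q=2$ is Lemma 3.1. Suppose the claim holds for $q$, and let $\mathbb Ef=0$. By (2), $|\nabla f^2|\le2|f||\nabla f|+2|\nabla f|^2$. With $b=\|\,|\nabla f|\,\|_{2q}$, we get
$$\|f\|_{2q}^2\le2b^2+2C_q\big(\|f\|_{2q}\,b+b^2\big),$$
which proves the claim for $2q$. The bound on linear forms is immediate. The bound on $Q_M$ follows by Minkowski's inequality, since its partial derivatives are linear forms.

For the tail bound, let $\Lambda(u)=\log\mathbb Ee^{u\cdot x}$. For $|u|\le1$ we have $|\nabla e^{u\cdot x}|\le C|u|e^{u\cdot x}$. Lemma 3.1 then gives $\Lambda(2u)\le2\Lambda(u)+C|u|^2$ for $|u|\le c$. Iterating and using $\mathbb Ex=0$ gives $\Lambda(u)\le C|u|^2$ in this range. Markov's inequality completes the proof.

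(b) Let $b_i=(|H_i|+\beta)^{m-1}$, so that $\|b_i\|_4\le C\beta^{m-1}$. In all four cases,
$$|\varphi'(t)|\le C|t|^{m-1},\qquad|\varphi''(t)|\le C|t|^{\max(m-2,0)}.$$
Thus $|\varphi'(H_i)|\le Cb_i$ and $|\varphi''(\xi_{ij})|\le Cb_i/\beta$. By (3), $\partial_jF_i=b_iA_{ij}$ for a matrix $A=A(x)$ with $\|A\|\le C\beta$.

For arbitrary functions $q_i$, the product rule gives
$$\partial_j\sum_iF_iq_i=\sum_iF_i\,\partial_jq_i+\sum_iA_{ij}b_i\big(q_i-2x_j\partial_jq_i\big).\tag{13}$$
View the last sum as a vector indexed by $j$. Its squared length is at most $C\beta^2\sum_ib_i^2(q_i^2+|\nabla q_i|^2)$. Here we use the operator norm of $A$ for the terms in $q_i$, and the Cauchy–Schwarz inequality with the column norms of $A$ for those in $\partial_jq_i$. Its mean squared length is therefore at most
$$C\beta^{2m}\sum_i\big(\|q_i\|_4^2+\|\,|\nabla q_i|\,\|_4^2\big).$$

We now apply Lemma 3.1 three times, recalling that odd functions have mean zero.

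- For $q_i=u_i$, the first sum in (13) vanishes. This gives the first bound.
- For $q_i=(Mx)_i$, the first sum is $M_{\cdot j}\cdot F$, which the first bound controls. This gives the second bound.
- For $q_i=Q_{Y_i}$, the first sum is $2\sum_{i,k}Y_{ijk}F_ix_k$. Its mean is cancelled by the derivative of the linear part of $\Phi_Y[F]$, and the second bound controls its variance. This gives the third bound.

(c) Lemma 3.1 gives $\|I+N\|\le2$. Let $B=\mathbb E\,gx^\top$. The identities $\mathbb EL(x_ix_j)=0$ say that $2N=(B+B^\top)^\circ$. By (b), $\|B-J(I+N)\|\le C\beta^3$. Since $\|M^\circ\|\le2\|M\|$ for every matrix $M$, we first get $\|N\|\le C\beta$. Then $\|B-J\|\le C\beta^2$, and hence $\|N-S\|\le C\beta^2$. ∎

### Proof of Lemma 4.1

(a) For a symmetric 3-tensor $Y=Y^\circ$, put $\psi_Y=\Phi_Y[x]$. Then $\partial_j\psi_Y=3Q_{Y_j}$, so Lemma 3.2(a) gives $\|\psi_Y\|_2\le C\|Y\|_F$. By (4), $\langle\mathcal K(f),Y\rangle=\mathbb Ef\psi_Y$. This proves (a).

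(b) We first show that $\|\mathcal K(\nu(H))\|_\flat\le C\beta^3$. For the first unfolding, this follows from (a) and the bound on $u\cdot\nu(H)$ in Lemma 3.2(b).

For the second unfolding, consider the tensor $\kappa(\nu(H_i),x_j,x_k,x_l)1_{k\ne l}$. By (4), pairing it with $u_jY_{ikl}$ gives $\mathbb E\big[(u\cdot x)\Phi_Y[\nu(H)]\big]$, which is at most $C\beta^3|u|\|Y\|_F$. Removing the entries with $j=k$ or $j=l$ costs a constant factor, by the random-sign argument of Section 4. The other two unfoldings follow by symmetry.

Now (5) and (7) give $\|T\|_\flat\le C\beta\|T\|_\flat+C\beta^3$. This proves (b) for small $\beta$.

(c) We compute the second moments of $Q_M$ and $\psi_Y$ from $-\mathbb E[fLf]=\sum_j\mathbb Ew_j(\partial_jf)^2$. We use Lemma 3.2 and the bound $\|w_j-1\|_2\le C\beta$.

For symmetric $M=M^\circ$, we have $LQ_M=2g^\top Mx-2x^\top Mx$. Therefore
$$2\mathbb EQ_M^2=4\sum_j\mathbb E\,w_j(Mx)_j^2+O(\beta)\|M\|_F^2=(4+O(\beta))\|M\|_F^2 .$$

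Next, $L\psi_Y=3\sum_j(g_j-x_j)Q_{Y_j}=3\Phi_Y[g]-3\psi_Y$. The linear terms cancel because $\mathbb E(g_j-x_j)x_k$ is antisymmetric in $j\ne k$, by stationarity. Therefore
$$3\mathbb E\psi_Y^2=9\sum_j\mathbb E\,w_jQ_{Y_j}^2+O(\beta)\|Y\|_F^2=(18+O(\beta))\|Y\|_F^2 .$$
By polarization, $\mathbb E\psi_Y\psi_{Y'}=6\langle Y,Y'\rangle+O(\beta)\|Y\|_F\|Y'\|_F$. Hence
$$\|\mathcal K(\psi_{Z^\circ})-6Z^\circ\|_F\le C\beta\|Z\|_F .$$

On the cube, $f=\psi_{Z^\circ}+v\cdot x$ for some vector $v$. Since $\mathbb E\nabla\psi_{Z^\circ}=0$, we have $v=\mathbb E\nabla f$. Finally, (6), part (b) and $\|N\|\le C\beta$ give $\|\mathcal K(v\cdot x)\|_F\le C\beta^2|v|$. This proves (c). ∎
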